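# The Barankin Bound and the Holevo Capacity: Thresholds for Finite Signal Sets and Very Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Barankin bound is widely used to predict the signal-to-noise ratio (SNR) at which nonlinear estimation breaks down. We relate its threshold in white Gaussian noise to a quantum quantity, the Holevo capacity $C(t)$ of real-amplitude coherent states. Consider unbiased estimation of $\mathbf{Hx}$, where $\mathbf H$ is an $M\times N$ i.i.d. Gaussian matrix, $\mathbf x$ is $S$-sparse, $S=N^{o(1)}$, and $(S\log N)/M\to R\in(0,\infty)$. At vectors with $S$ nonzero entries of equal magnitude and SNR $t$, the bound is asymptotically the full noise energy $M\sigma^2$ if $C(t)<R$ and the oracle variance $S\sigma^2$ if $C(t)>R$. At every rate, this jump lies more than 8.68 dB below the Shannon limit for support recovery. No well-separated signal set of rate $R$ has a lower threshold. The lower bounds follow from an inequality of I–MMSE type that holds for every finite signal set. Finally, for every finite set of equiprobable signals, reliable detection at some SNR forces the average Barankin bound to be negligible relative to the noise energy at an SNR 6 dB lower.**

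***Index Terms*—Barankin bound, threshold effect, sparsity, compressed sensing, RKHS, Holevo capacity, von Neumann entropy.**

## I. Introduction

A deterministic signal $\mathbf s$, known to lie in a set $\Theta\subseteq\mathbb R^M$, is observed as

$$\mathbf y=\mathbf s+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),$$

with $\sigma$ known. Our main example is the *sparse linear model* (SLM), where $\mathbf H\in\mathbb R^{M\times N}$ is known and

$$\Theta=\mathbf H\mathcal X_S,\qquad \mathcal X_S\triangleq\{\mathbf x\in\mathbb R^N:\|\mathbf x\|_0\le S\}.$$

We estimate $\mathbf s=\mathbf{Hx}$, because for $M<N$ the vector $\mathbf x$ has no finite-variance estimator that is unbiased on $\mathcal X_S$ [3]. The Barankin bound [2] is the least variance at $\mathbf s_0$ among the estimators that are unbiased on $\Theta$. We ask at which SNR it falls from $M\sigma^2$, the variance of $\mathbf y$ itself, to a much smaller value.

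For $\mathbf H=\mathbf I$ and $\|\mathbf x_0\|_0=S$, Schmutzhard, Jung, and Hlawatsch [1, Eqs. (16), (18)] showed that the bound equals

$$\sigma^2\big[S+(N-S)g\big],\qquad g=1-\prod_{j:\,x_{0,j}\neq0}\big(1-e^{-x_{0,j}^2/\sigma^2}\big).\tag{1}$$

For general $\mathbf H$, lower bounds are given in [3]–[5], but they do not locate the threshold when $M\ll N$. Barankin-type bounds have long served to predict the thresholds of practical estimators [6], including sparse ones [7]. Examples show that the prediction is optimistic [8]. We know of no general theorem that says by how much.

Our starting point is that $g$ in (1) has a physical meaning. It is the probability that a photon counter misses at least one of $S$ optical pulses with amplitudes $x_{0,j}/\sigma$. The classical bound thus behaves as if the receiver were quantum. This suggests considering

$$C(t)\triangleq(1+\nu)\log(1+\nu)-\nu\log\nu,\qquad \nu(1+\nu)=t,\ \ \nu>0,\tag{2}$$

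which is the Holevo capacity, in nats, of coherent states with real amplitudes and mean photon number $t$ [9], [10]. We prove the following.

1.) For every finite signal set, the average Barankin bound is at least twice the SNR derivative of a Holevo information (Theorem 1). This parallels the I–MMSE formula [12].

2.) If equiprobable signals can be detected with error probability $\varepsilon$, then 6 dB lower their average Barankin bound is at most $9\sqrt\varepsilon$ times the noise energy (Theorem 2).

3.) For the SLM with i.i.d. Gaussian $\mathbf H$, $S=N^{o(1)}$, $(S\log N)/M\to R$, and $S$ nonzero entries of equal magnitude, the bound jumps from $M\sigma^2$ to $S\sigma^2$ where $C(t)=R$ (Theorem 3).

4.) Well-separated signal sets of rate $R$ with average bound $o(M\sigma^2)$ exist if $R<C(t)$ and do not exist if $R>C(t)$ (Theorem 4).

No quantum theory is needed in the proofs. We use the reproducing kernel Hilbert space (RKHS) approach of [13] and, as in [1], an RKHS that does not depend on $\mathbf s_0$. Von Neumann entropies of kernel matrices are studied in [14], and our formula for the entropy derivative is of quantum de Bruijn type [15]. Deducing a low-SNR statement from a high-SNR one is a known method for Bayesian all-or-nothing transitions [16], [17]. Lemma 3 is related to unambiguous decoding at the Holevo capacity [18], but it must exclude intersecting subspaces rather than finitely many codewords. The quantum Barankin bounds of [19], [20] concern a different problem, namely estimation from quantum states.

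Sections II and III collect the tools. Section IV treats finite signal sets, and Section V treats the SLM. Section VI compares the threshold with the Shannon limit.

## II. Review of Minimum Variance Estimation

An estimator $\hat{\mathbf s}:\mathbb R^M\to\mathbb R^M$ is unbiased on $\Theta$ if $\mathsf E_{\mathbf s}\{\hat{\mathbf s}(\mathbf y)\}=\mathbf s$ for all $\mathbf s\in\Theta$. For $\mathbf s_0\in\Theta$, the Barankin bound $L_\Theta(\mathbf s_0)$ is the minimum of $\mathsf E_{\mathbf s_0}\|\hat{\mathbf s}(\mathbf y)-\mathbf s_0\|^2$ over these estimators.

Let $f(\mathbf y;\mathbf s)$ be the density of $\mathbf y$, and let $\rho_{\mathbf s}\triangleq f(\cdot;\mathbf s)/f(\cdot;\mathbf s_0)$. Let $\mathcal L$ be the closed span of $\{\rho_{\mathbf s}\}_{\mathbf s\in\Theta}$ in $L^2(f(\cdot;\mathbf s_0))$. Since $\mathsf E_{\mathbf s}\{a(\mathbf y)\}=\langle a,\rho_{\mathbf s}\rangle$, a finite-variance component $\hat s_i$ is unbiased exactly when $\hat s_i-y_i\perp\mathcal L$. Hence [2], [13]

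$$L_\Theta(\mathbf s_0)=\sum_{i=1}^M\big\|\mathrm{proj}_{\mathcal L}(y_i-s_{0,i})\big\|^2.\tag{3}$$

In particular, $L_\Theta\le M\sigma^2$, and $L_\Theta$ does not decrease when $\Theta$ is enlarged.

Moreover, $L_\Theta(\mathbf s_0)/\sigma^2$ is nondecreasing in $\sigma$. Indeed, let $\hat{\mathbf s}$ be unbiased at noise level $\sigma_0$, and let $\sigma_1<\sigma_0$. Averaging $\hat{\mathbf s}(\mathbf y+\mathbf n')$ over $\mathbf n'\sim\mathcal N(\mathbf 0,(\sigma_0^2-\sigma_1^2)\mathbf I)$ gives an estimator that is unbiased at level $\sigma_1$. This multiplies the Hermite coefficients of degree $l$ at $\mathbf s_0$ by $(\sigma_1/\sigma_0)^l$, so it multiplies the variance by at most $\sigma_1^2/\sigma_0^2$.

## III. The RKHS Framework

### A. The Gaussian Kernel

Let $\mathcal G=\mathcal G(\mathbb R^M)$ be the RKHS of

$$k(\mathbf s,\mathbf s')\triangleq\exp\big(-\|\mathbf s-\mathbf s'\|^2/(2\sigma^2)\big),$$

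and write $k_{\mathbf s}\triangleq k(\cdot,\mathbf s)$. Let $\mathsf P_\Theta$ be the orthogonal projection onto the closed span of $\{k_{\mathbf s}\}_{\mathbf s\in\Theta}$. Its null space consists of the functions that vanish on $\Theta$.

We have $\langle\rho_{\mathbf s},\rho_{\mathbf s'}\rangle=\exp((\mathbf s-\mathbf s_0)^T(\mathbf s'-\mathbf s_0)/\sigma^2)$. Therefore the map that sends $a$ to the function $\mathbf s\mapsto k(\mathbf s,\mathbf s_0)\,\mathsf E_{\mathbf s}\{a(\mathbf y)\}$ is an isometry of $L^2(f(\cdot;\mathbf s_0))$ onto $\mathcal G$. It sends $k(\mathbf s',\mathbf s_0)\rho_{\mathbf s'}$ to $k_{\mathbf s'}$, and it sends $\mathbf v^T(\mathbf y-\mathbf s_0)/\sigma$ to

$$d_{\mathbf v}(\mathbf s)\triangleq\sigma^{-1}\,\mathbf v^T(\mathbf s-\mathbf s_0)\,k(\mathbf s,\mathbf s_0).$$

Thus $\|d_{\mathbf v}\|=\|\mathbf v\|$, and $d_{\mathbf v}$ is $\sigma$ times the derivative of $\mathbf s'\mapsto k_{\mathbf s'}$ at $\mathbf s_0$ in direction $\mathbf v$. For any orthonormal basis $\{\mathbf v_i\}$ of $\mathbb R^M$, (3) becomes

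$$L_\Theta(\mathbf s_0)=\sigma^2\sum_{i=1}^M\|\mathsf P_\Theta d_{\mathbf v_i}\|^2.\tag{4}$$

We use three standard facts [21]. The space $\mathcal G$ is invariant under orthogonal changes of variables. We have $\mathcal G(\mathbb R^{a+b})=\mathcal G(\mathbb R^a)\otimes\mathcal G(\mathbb R^b)$. If $f_1,f_2$ belong to the RKHSs of $k^{1-\epsilon}$ and $k^\epsilon$, with $0<\epsilon<1$, then $f_1f_2\in\mathcal G$ and, with each norm taken in its own space,

$$\|f_1f_2\|\le\|f_1\|\,\|f_2\|.\tag{5}$$

### B. An Orthonormal Basis

The monomial basis of [1] will be replaced by one adapted to a Gaussian signal distribution (cf. [22, Sec. 4.3.1]).

*Lemma 1:* Let $\sigma=1$, $t=\nu(1+\nu)>0$, and $\theta=\nu/(1+\nu)$. Then $\mathcal G(\mathbb R)$ has an orthonormal basis $\{e_l\}_{l\ge0}$ in which $e_l(z)$ is $e^{-(1-\theta)z^2/2}$ times a polynomial of degree $l$, and

$$\mathsf E\{e_l(z)e_{l'}(z)\}=(1-\theta)\theta^l\,\delta_{l,l'}\qquad\text{for } z\sim\mathcal N(0,t).\tag{6}$$

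*Proof:* With $a^2=(1-\theta^2)/\theta$ and the probabilists' Hermite polynomials $H_l$, put

$$e_l(z)=(1-\theta^2)^{1/4}\,\theta^{l/2}\,e^{-(1-\theta)z^2/2}\,H_l(az)/\sqrt{l!}.$$

Mehler's formula gives $\sum_le_l(z)e_l(z')=e^{-(z-z')^2/2}$, so the $e_l$ form a Parseval frame of $\mathcal G(\mathbb R)$. Since $1/t+2(1-\theta)=a^2$, Hermite orthogonality gives (6). By (6), no nonzero square summable combination of the $e_l$ vanishes. Hence the frame is an orthonormal basis. ∎

### C. The Function $C$

Put $\beta=\log(1+1/\nu)$. Then $1/t=4\sinh^2(\beta/2)$ and $C'(t)=\beta\tanh(\beta/2)$. Define $\psi(v)\triangleq C'(1/v)$ and $\psi(0)\triangleq0$, so that

$$\psi\big(4\sinh^2(\beta/2)\big)=\beta\tanh(\beta/2).\tag{7}$$

At this argument, $\psi'=(1+\beta/\sinh\beta)/(2+2\cosh\beta)$, which is positive and decreases from $1/2$. So $\psi$ is strictly increasing and concave, and $\psi(v)\le v/2$.

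The function $C$ increases from $0$ to $\infty$. For $R>0$, let $t^*=t^*(R)$ be the solution of $C(t^*)=R$.

## IV. Minimum Variance Estimation for Finite Signal Sets

Let $\Theta$ consist of $K\ge2$ distinct points $\mathbf s_a$ with probabilities $\pi_a>0$. Write

$$\bar L\triangleq\sum_a\pi_aL_\Theta(\mathbf s_a),\qquad\mathcal E\triangleq\sum_a\pi_a\|\mathbf s_a\|^2.$$

### A. An Area Inequality

Let $\gamma=1/\sigma^2$. The matrix $\mathbf G$ with entries $G_{ab}=\sqrt{\pi_a\pi_b}\,e^{-\gamma\|\mathbf s_a-\mathbf s_b\|^2/2}$ is positive definite with unit trace. Its entropy

$$\chi(\gamma)\triangleq-\operatorname{tr}(\mathbf G\log\mathbf G)$$

is the Holevo information of the coherent states with amplitudes $\mathbf s_a/\sigma$. It tends to $0$ as $\gamma\to0$.

*Theorem 1:* For every finite signal set and every $\gamma>0$,

$$0\le\chi'(\gamma)\le\mathcal E\,\psi(\bar L/\mathcal E)\le\bar L/2.$$

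*Proof:* Let $\mathbf X_i=\operatorname{diag}(s_{1,i},\dots,s_{K,i})$, let $\mathbf K$ have entries $k(\mathbf s_a,\mathbf s_b)$, and write $[\mathbf A,\mathbf B]=\mathbf{AB}-\mathbf{BA}$.

For $d\in\mathcal G$, we have $\|\mathsf P_\Theta d\|^2=\mathbf b^T\mathbf K^{-1}\mathbf b$, where $\mathbf b$ lists the values of $d$ on $\Theta$. If $d=d_{\mathbf v}$ with $\mathbf s_0=\mathbf s_a$ and $\mathbf v$ the $i$th unit vector, then $\sigma\mathbf b$ is the $a$th column of $[\mathbf X_i,\mathbf K]$. Hence (4) gives

$$\bar L=\sum_i\operatorname{tr}\big([\mathbf X_i,\mathbf G]^T\mathbf G^{-1}[\mathbf X_i,\mathbf G]\big).$$

Also, $d\mathbf G/d\gamma=-\frac12\sum_i[\mathbf X_i,[\mathbf X_i,\mathbf G]]$ has trace zero. Therefore

$$\chi'=-\operatorname{tr}\Big(\frac{d\mathbf G}{d\gamma}\log\mathbf G\Big)=\frac12\sum_i\operatorname{tr}\big([\mathbf X_i,\mathbf G]\,[\log\mathbf G,\mathbf X_i]\big).$$

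Now express the symmetric matrices $\mathbf X_i$ in an orthonormal eigenbasis of $\mathbf G$, with eigenvalues $p_j$. Put

$$w_{jl}=\tfrac12(p_j+p_l)\sum_i(\mathbf X_i)_{jl}^2,\qquad\beta_{jl}=|\log(p_j/p_l)|.$$

Then $\sum_{j,l}w_{jl}=\sum_i\operatorname{tr}(\mathbf G\mathbf X_i^2)=\mathcal E$. After symmetrization in $j$ and $l$, the two trace formulas read

$$\bar L=\sum_{j,l}w_{jl}\frac{(p_j-p_l)^2}{p_jp_l}=\sum_{j,l}w_{jl}\,4\sinh^2\frac{\beta_{jl}}2,$$

$$\chi'=\sum_{j,l}w_{jl}\frac{p_j-p_l}{p_j+p_l}\log\frac{p_j}{p_l}=\sum_{j,l}w_{jl}\,\beta_{jl}\tanh\frac{\beta_{jl}}2.$$

The claim follows from (7), Jensen's inequality, and $\psi(v)\le v/2$. ∎

We will use an integrated version.

*Lemma 2:* Let the finite signal set be random, with $\mathsf E\{\mathcal E\}\le M$. Let $\lambda(t)\triangleq\mathsf E\{\bar L\}/(M\sigma^2)$ at $\sigma^2=1/t$. Then, for $0<t<t_1$,

$$\frac1M\mathsf E\{\chi(t_1)\}\le C(t)+\int_t^{t_1}\psi\big(\lambda(t)/\tau\big)\,d\tau.\tag{8}$$

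*Proof:* The function $(\mathcal E,L)\mapsto\mathcal E\psi(L/\mathcal E)$ is jointly concave and nondecreasing in both arguments. Theorem 1 therefore gives $\mathsf E\{\chi'(\tau)\}\le M\psi(\lambda(\tau)/\tau)$. By Section II, $\lambda$ is nonincreasing and at most $1$. Integrate, using $\lambda(\tau)\le1$ for $\tau\le t$ and $\lambda(\tau)\le\lambda(t)$ for $\tau>t$. ∎

### B. A Universal Gap of 6 dB

*Theorem 2:* Let $\pi$ be uniform. Suppose that some detector of $\mathbf s\in\Theta$ has average error probability $\varepsilon$ at noise level $\sigma$. Then the average Barankin bound at noise level $2\sigma$ satisfies

$$\frac{\bar L}{(2\sigma)^2}\le\Big(\sqrt{2\varepsilon}+\sqrt{M\varepsilon+\sqrt{2M\varepsilon}}\Big)^2\le9M\sqrt\varepsilon.$$

*Proof:* With $f$ the density at level $\sigma$, define the functions

$$\omega_{a,0}=\sqrt{f(\cdot;\mathbf s_a)},\qquad\omega_{a,i}=\frac{y_i-s_{a,i}}{\sigma}\,\omega_{a,0},\quad1\le i\le M,$$

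in $L^2(\mathbb R^M)$. For fixed $a$, they are orthonormal. With $k$ the kernel at level $2\sigma$,

$$\langle\omega_{a,0},\omega_{b,0}\rangle=k(\mathbf s_a,\mathbf s_b),\qquad\langle\omega_{a,i},\omega_{b,0}\rangle=\frac{s_{b,i}-s_{a,i}}{2\sigma}\,k(\mathbf s_a,\mathbf s_b).$$

These are the inner products that determine (4) at level $2\sigma$. So, if $\mathsf P$ is the rank-$K$ projection onto the span of the $\omega_{a,0}$, then

$$\frac{\bar L}{(2\sigma)^2}=\frac1K\sum_a\sum_{i\ge1}\|\mathsf P\omega_{a,i}\|^2.$$

Let $1_a$ be the indicator of the $a$th decision region, and let $\varepsilon_a$ be the error probability under $\mathbf s_a$. By Bessel's inequality and the disjointness of the regions,

$$\sum_a\sum_{i\ge0}\langle h,1_a\omega_{a,i}\rangle^2\le\sum_a\|1_ah\|^2=\|h\|^2$$

for every $h\in L^2(\mathbb R^M)$. Summing over an orthonormal basis of the range of $\mathsf P$ gives

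$$\sum_a\sum_{i\ge0}\|\mathsf P1_a\omega_{a,i}\|^2\le K.$$

Each term with $i=0$ is at least $\langle\omega_{a,0},1_a\omega_{a,0}\rangle^2\ge1-2\varepsilon_a$. Hence the terms with $i\ge1$ sum to at most $2\varepsilon K$.

The discarded parts satisfy

$$\frac1K\sum_a\sum_{i\ge1}\|(1-1_a)\omega_{a,i}\|^2=\mathsf E\Big\{\frac{\|\mathbf n\|^2}{\sigma^2}1_{\rm error}\Big\}\le M\varepsilon+\sqrt{2M\varepsilon},$$

because $\|\mathbf n\|^2/\sigma^2$ has mean $M$ and variance $2M$. The triangle inequality gives the first bound. The second follows from $(a+b)^2\le2a^2+2b^2$. ∎

## V. Minimum Variance Estimation for the SLM

### A. The Threshold

We let $N\to\infty$ with

$$\frac{\log S}{\log N}\to0,\qquad\frac{S\log N}{M}\to R\in(0,\infty).\tag{9}$$

The sparsity degree $S\ge1$ may be fixed or growing. Note that $M=N^{o(1)}$ and $S/M\to0$. For a fixed SNR $t>0$, put $\xi^2\triangleq tM\sigma^2/S$.

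*Theorem 3:* Assume (9), let $\mathbf H$ have i.i.d. $\mathcal N(0,1/M)$ entries, and let $\mathbf x_0$ be deterministic with exactly $S$ nonzero entries. Let $L=L_{\mathbf H\mathcal X_S}(\mathbf{Hx}_0)$.

1.) If $C(t)>R$ and all nonzero entries have magnitude at least $\xi$, then $L\ge S\sigma^2$ almost surely. Moreover, for some $c=c(t,R)>0$ and all large $N$,

$$\mathsf E_{\mathbf H}\{L\}\le(S+N^{-c})\,\sigma^2.$$

2.) If $C(t)<R$ and all nonzero entries have magnitude $\xi$, then $L/(M\sigma^2)\to1$ in mean.

Here unbiasedness is required for the realized matrix $\mathbf H$ and for all $S$-sparse vectors, whatever their amplitudes.

Below, $c$ denotes positive constants that depend only on $t$ and $R$ and may change from line to line. We write $\mathbf h_j$ for the columns of $\mathbf H$, and $V_T$ for the span of $\{\mathbf h_j\}_{j\in T}$, where $|T|=S$. We may assume that $\mathbf x_0$ has support $T_0=\{1,\dots,S\}$. Put $\mathbf s_0=\mathbf{Hx}_0$ and $\Theta'\triangleq\bigcup_{T\ne T_0}V_T$.

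### B. Separation from the Other Supports

*Lemma 3:* Under the assumptions of part 1.), $\mathsf E\|\mathsf P_{\Theta'}k_{\mathbf s_0}\|^2\le N^{-c}$ for large $N$.

The difficulty is that $\Theta'$ depends on the columns that make up $\mathbf s_0$. We remove this dependence by rotating each of these columns into its own block of coordinates. A dimension count then applies.

*Proof:* Take $\sigma=1$ and $n=\lfloor M/S\rfloor-1$, so that $n/\log N\to1/R$. Fix $t_1<t_2<t$ with $C(t_1)>R$.

*Step 1: the rotation.* Draw $\mathbf z_1,\dots,\mathbf z_S$ i.i.d. $\mathcal N(\mathbf 0,t_1\mathbf I_n)$, independently of $\mathbf H$. Let $\mathbf z\in\mathbb R^{nS}$ be their concatenation, and let $\mathbf Z\in\mathbb R^{nS\times S}$ be block diagonal with blocks $\mathbf z_j$. Put $\mathbf B=(x_{0,1}\mathbf h_1,\dots,x_{0,S}\mathbf h_S)$. Let $\mathcal A$ be the event $\mathbf Z^T\mathbf Z\preceq\mathbf B^T\mathbf B$.

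The least singular value of $(\mathbf h_1,\dots,\mathbf h_S)$ is below $1-\sqrt{S/M}-\delta$ with probability at most $e^{-M\delta^2/2}$ [23, Thm. II.13]. Since $\xi^2\ge tn$, we get $\mathbf B^T\mathbf B\succeq t_2n\mathbf I$ except with probability $e^{-cM}$. Also, $\|\mathbf z_j\|^2>t_2n$ has probability at most $e^{-cn}$. Thus

$$\Pr(\mathcal A^c)\le e^{-cM}+Se^{-cn}\le N^{-c}.$$

On $\mathcal A$, stack $\mathbf Z$, $(\mathbf B^T\mathbf B-\mathbf Z^T\mathbf Z)^{1/2}$, and zero rows to form an $M\times S$ matrix. This is possible because $nS+S\le M$. The result has the same Gram matrix as $\mathbf B$. It therefore equals $\mathbf{OB}$ for an orthogonal matrix $\mathbf O$, which we choose as a measurable function of $(\mathbf B,\mathbf z)$. Off $\mathcal A$, set $\mathbf O=\mathbf I$.

Let $\mathbf A$ consist of the first $nS$ rows of $\mathbf O$, and $\mathbf A'$ of the remaining rows. Given $(\mathbf B,\mathbf z)$, the vectors $\mathbf q_w=\mathbf{Ah}_w$, $w>S$, are i.i.d. $\mathcal N(\mathbf 0,\mathbf I/M)$. They are therefore independent of $\mathbf z$.

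*Step 2: a larger set that does not depend on $\mathbf z$.* For $\mathbf u\in\mathbb R^{nS}$ and $J\subseteq T_0$, let $\mathbf u_J$ consist of the blocks indexed by $J$. Define

$$\mathcal Z\triangleq\bigcup_{J,W}\big\{\mathbf u:\ \mathbf u_J\in\operatorname{span}\{(\mathbf q_w)_J:w\in W\}\big\},$$

where $J\subseteq T_0$, $W\subseteq\{S+1,\dots,N\}$, and $|J|=|W|\ge1$.

On $\mathcal A$, the vector $\mathbf{Ah}_j$ is supported on block $j$ for each $j\in T_0$, and $\mathbf{As}_0=\mathbf z$. Taking $J=T_0\setminus T$ and $W=T\setminus T_0$ shows that $\mathbf AV_T\subseteq\mathcal Z$ for every $T\ne T_0$. So, if $F\in\mathcal G(\mathbb R^{nS})$ vanishes on $\mathcal Z$, then

$$\tilde F(\mathbf s)=F(\mathbf{As})\,e^{-\|\mathbf A'(\mathbf s-\mathbf s_0)\|^2/2}$$

vanishes on $\Theta'$. The tensor product structure gives $\|\tilde F-k_{\mathbf s_0}\|=\|F-k_{\mathbf z}\|$. Minimizing over $F$ yields

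$$\|\mathsf P_{\Theta'}k_{\mathbf s_0}\|\le\|\mathsf P_{\mathcal Z}k_{\mathbf z}\|\qquad\text{on }\mathcal A.\tag{10}$$

*Step 3: counting dimensions.* Condition on the $\mathbf q_w$, so that $\mathcal Z$ is fixed. Use the tensor product of the bases of Lemma 1, with $\nu$ and $\theta$ corresponding to $t_1$. For $\mathbf l\in\mathbb Z_+^S$, let $\mathcal G_{\mathbf l}$ be spanned by the basis functions of total degree $l_j$ in block $j$, for all $j$. Its dimension is

$$D_{\mathbf l}=\prod_jD(l_j),\qquad D(l)\triangleq\binom{n+l-1}{l}.$$

By (6), each unit vector $F\in\mathcal G_{\mathbf l}$ satisfies

$$\mathsf E\{F(\mathbf z)^2\}=\mu_{\mathbf l}\triangleq(1-\theta)^{nS}\theta^{l_1+\dots+l_S}.$$

Let $\mathcal N_{\mathbf l}\subseteq\mathcal G_{\mathbf l}$ be the subspace of functions vanishing on $\mathcal Z$, and let $r_{\mathbf l}$ be its codimension. The range of $\mathsf P_{\mathcal Z}$ lies in $\bigoplus_{\mathbf l}(\mathcal G_{\mathbf l}\ominus\mathcal N_{\mathbf l})$. Since $\langle F,k_{\mathbf z}\rangle=F(\mathbf z)$, it follows that

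$$\mathsf E\|\mathsf P_{\mathcal Z}k_{\mathbf z}\|^2\le\sum_{\mathbf l}\mu_{\mathbf l}r_{\mathbf l}=\sum_{\mathbf l}(\mu_{\mathbf l}D_{\mathbf l})\,\frac{r_{\mathbf l}}{D_{\mathbf l}}.\tag{11}$$

Consider a pair $(J,W)$ with $|J|=m$, and put $l_J=\sum_{j\in J}l_j$. Expand $F\in\mathcal G_{\mathbf l}$ in the $\prod_{j\notin J}D(l_j)$ basis functions of the blocks outside $J$. Each coefficient is a fixed Gaussian function of $\mathbf u_J$ times a polynomial of degree at most $l_J$. Its vanishing on a subspace of dimension at most $m$ imposes at most $\binom{m+l_J}{m}$ linear conditions. Therefore

$$\frac{r_{\mathbf l}}{D_{\mathbf l}}\le\sum_{J,W}\binom{|J|+l_J}{|J|}\prod_{j\in J}\frac1{D(l_j)}.\tag{12}$$

The weights $\mu_{\mathbf l}D_{\mathbf l}$ form a probability distribution. Under it, each $l_j$ is a sum of $n$ i.i.d. geometric variables with mean $\nu$. By Stirling's formula, $n^{-1}\log D(l)\to(1+a)\log(1+a)-a\log a$ when $l/n\to a>0$. In view of (2), we can fix $\delta\in(0,\nu)$ and $R'>R$ such that, for large $n$, $|l/n-\nu|\le\delta$ implies $D(l)\ge e^{R'n}$.

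By Chernoff's bound, the indices $\mathbf l$ with $|l_j/n-\nu|>\delta$ for some $j$ have total weight at most $Se^{-cn}\le N^{-c}$. For these we use $r_{\mathbf l}\le D_{\mathbf l}$.

For all other $\mathbf l$, we have $\binom{m+l_J}{m}\le[e(1+2\nu n)]^m$. There are at most $(SN)^m$ pairs $(J,W)$ of size $m$, so (12) gives

$$\frac{r_{\mathbf l}}{D_{\mathbf l}}\le\sum_{m\ge1}\big[e(1+2\nu n)\,SN\,e^{-R'n}\big]^m\le N^{-c},$$

because the bracket equals $N^{1-R'/R+o(1)}$. The lemma follows from (10), (11), and the trivial bound $\|\mathsf P_{\Theta'}k_{\mathbf s_0}\|\le1$ on $\mathcal A^c$. ∎

### C. Proof of Theorem 3

*Part 1.)* Take $\sigma=1$ and $\Theta=\mathbf H\mathcal X_S=V_{T_0}\cup\Theta'$. For $\mathbf v\in V_{T_0}$, the derivative $d_{\mathbf v}$ lies in the range of $\mathsf P_\Theta$. Almost surely, these directions contribute exactly $S$ to (4).

Choose $\epsilon\in(0,1)$ with $C((1-\epsilon)t)>R$, and apply Lemma 3 with noise variance $1/(1-\epsilon)$. It provides a function $h$ in the RKHS of $k^{1-\epsilon}$ that vanishes on $\Theta'$ and satisfies $\mathsf E\|k_{\mathbf s_0}^{1-\epsilon}-h\|^2\le N^{-c}$.

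For a unit vector $\mathbf v\perp V_{T_0}$, let $b_{\mathbf v}(\mathbf s)=\mathbf v^T(\mathbf s-\mathbf s_0)\,k^\epsilon(\mathbf s,\mathbf s_0)$. This function vanishes on $V_{T_0}$ and has norm $\epsilon^{-1/2}$ in the RKHS of $k^\epsilon$. Hence $hb_{\mathbf v}$ vanishes on $\Theta$. Since $d_{\mathbf v}=k_{\mathbf s_0}^{1-\epsilon}b_{\mathbf v}$, (5) gives

$$\|\mathsf P_\Theta d_{\mathbf v}\|^2\le\|d_{\mathbf v}-hb_{\mathbf v}\|^2\le\epsilon^{-1}\|k_{\mathbf s_0}^{1-\epsilon}-h\|^2.$$

Summing over the $M-S=N^{o(1)}$ remaining directions proves part 1.).

*Part 2.)* By rescaling and changing the signs of columns, we may assume that the nonzero entries of $\mathbf x_0$ equal $\sqrt{M/S}$ and that $\sigma^2=1/t$. Let $\Theta_1\subseteq\mathbf H\mathcal X_S$ consist of the $K=\binom NS$ points

$$\mathbf s_T=\sqrt{M/S}\,\sum_{j\in T}\mathbf h_j,\qquad|T|=S,$$

with uniform probabilities. These points are distinct almost surely, and $\mathsf E\{\mathcal E\}=M$. Since the columns are exchangeable and $L\ge L_{\Theta_1}(\mathbf s_0)$, we have $\mathsf E\{L\}/(M\sigma^2)\ge\lambda(t)$, with $\lambda$ as in Lemma 2. As $L\le M\sigma^2$, it suffices to show that $\lambda(t)\to1$.

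We first bound $\chi(t_1)$ from below for a fixed $t_1>t^*$. Let $\mathbf K$ be the kernel matrix of $\Theta_1$ at noise variance $1/t_1$, and put $\eta_T=\|\mathsf P_{\Theta_1\setminus\{\mathbf s_T\}}k_{\mathbf s_T}\|^2$ for the same kernel. Lemma 3 gives $\mathsf E\{\eta_T\}\to0$.

Let $m_T$ be the spectral measure of $\mathbf K$ at the $T$th unit vector. It is a probability measure on $(0,K]$ with mean $1$. The Schur complement formula gives

$$\int u^{-1}\,dm_T(u)=(\mathbf K^{-1})_{TT}=\frac1{1-\eta_T}.$$

Hence $\int(1-u)^2u^{-1}dm_T=\eta_T/(1-\eta_T)$. Using $(1-u)_+\le\min\{1,|1-u|/\sqrt u\}$, we obtain

$$\int(u-1)_+\,dm_T=\int(1-u)_+\,dm_T\le\sqrt{2\eta_T}.$$

On $(0,K]$, we have $u\log u\le(1+\log K)(u-1)_+$. Since $\mathbf G=\mathbf K/K$,

$$\chi(t_1)=\log K-\frac1K\sum_T\int u\log u\,dm_T\ \ge\ \log K-\frac{1+\log K}{K}\sum_T\sqrt{2\eta_T}.$$

By (9), $\log K=(R+o(1))M$. Thus $\liminf\mathsf E\{\chi(t_1)\}/M\ge R$.

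Now suppose that $\lambda(t)\le\lambda_0<1$ along a subsequence. Apply (8), let $N\to\infty$, and then let $t_1\downarrow t^*$. Since $t<t^*$, this gives

$$R\le C(t)+\int_t^{t^*}\psi(\lambda_0/\tau)\,d\tau<C(t)+\int_t^{t^*}C'(\tau)\,d\tau=R,$$

which is a contradiction. ∎

### D. Arbitrary Signal Sets and Matrices

The threshold $t^*$ cannot be lowered by design. Call a finite set of equiprobable points in $\mathbb R^M$ an *$(R,t,c_0)$-code*, with $R,t,c_0>0$, if it has at least $e^{RM}$ points, average energy at most $tM\sigma^2$, and pairwise squared distances at least $c_0M\sigma^2$. Some condition like the last one is needed, because any number of points on a line have $L_\Theta\le\sigma^2$.

*Theorem 4:* 1.) Every $(R,t,c_0)$-code satisfies

$$\frac{\bar L}{M\sigma^2}\ \ge\ \frac{2\,\big(R-C(t)-M^{-1}\log2\big)}{\log\max\{2,\,R/c_0\}}.$$

2.) If $R<C(t)$, then for some $c_0>0$ and all large $M$ there is an $(R,t,c_0)$-code whose Barankin bound is at most $2\sigma^2$ at every point.

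*Proof:* For part 1.), rescale so that $\sigma^2=1/t$, and put $t_1=t\max\{2,R/c_0\}$. At $\gamma=t_1$,

$$\operatorname{tr}\mathbf G^2\le e^{-RM}+e^{-t_1c_0M/t}\le2e^{-RM}.$$

Thus $\chi(t_1)\ge-\log\operatorname{tr}\mathbf G^2\ge RM-\log2$. Now apply (8) with $\psi(v)\le v/2$.

For part 2.), choose $t'<t$ and $R'>R$ with $C(t')>R'$. Take $S=1$, $N=\lceil e^{R'M}\rceil$, and $\mathbf s_j=\sigma\sqrt{t'M}\,\mathbf h_j$ with $\mathbf H$ as in Theorem 3. Discard $\mathbf s_j$ in any of the following cases:

- Its energy exceeds $tM\sigma^2$. This has probability $o(1)$ by the law of large numbers.
- $L_{\mathbf H\mathcal X_1}(\mathbf s_j)>2\sigma^2$. This has probability $o(1)$ by Theorem 3 and Markov's inequality.
- Another point lies within squared distance $c_0M\sigma^2$. By the chi-square lower tail bound, this has probability at most $N(ec_0/(2t'))^{M/2}$, which is $o(1)$ for small $c_0$.

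For some $\mathbf H$, at least $N/2\ge e^{RM}$ points remain. They form the required code, since passing to a subset does not increase the bound. ∎

*Corollary 1:* Assume (9) and $C(t)<R$. Let $\mathbf H$ be any matrix with $\|\mathbf H\|_F^2\le N$ and $\|\mathbf{Hv}\|^2\ge a\|\mathbf v\|^2$ for all $2S$-sparse $\mathbf v$, where $a>0$ is fixed. Then, for large $N$, some $\mathbf x_0$ with $S$ nonzero entries $\pm\xi$ satisfies $L_{\mathbf H\mathcal X_S}(\mathbf{Hx}_0)\ge c_1M\sigma^2$, where $c_1=c_1(t,R,a)>0$.

*Proof:* Fix $\delta>0$ with $C((1+\delta)t)<(1-2\delta)R$. Over the $2^S\binom NS$ vectors in question, the average of $\|\mathbf{Hx}\|^2$ is at most $tM\sigma^2$. So at least a fraction $\delta/(1+\delta)$ of them satisfy $\|\mathbf{Hx}\|^2\le(1+\delta)tM\sigma^2$.

For each vector, at most $4^SN^{\delta S}$ vectors have no more than $\delta S$ nonzero entries outside its support. A greedy selection therefore yields a $((1-2\delta)R,\,(1+\delta)t,\,a\delta t)$-code inside $\mathbf H\mathcal X_S$. Apply part 1.) of Theorem 4. ∎

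## VI. Comparison with the Shannon Limit

By Fano's inequality, reliable recovery of a uniformly random support with equal magnitudes requires $t\ge t_{\rm Sh}\triangleq e^{2R}-1$. For fixed $S$, the condition $t>t_{\rm Sh}$ is also sufficient [11].

*Proposition 1:* As $R$ increases from $0$ to $\infty$, the ratio $t_{\rm Sh}/t^*$ decreases strictly from $\infty$ to $e^2$.

*Proof:* Let $Q(t)=e^{2C(t)}$. With $\beta$ as in Section III-C,

$$Q(t)=t\,e^{\beta\coth(\beta/2)},\qquad Q'(t)=\frac{\beta}{\sinh\beta}\,e^{\beta\coth(\beta/2)}.$$

The derivative of $\log Q'$ with respect to $\beta$ is $1/\beta+1/\sinh\beta-\beta/(\cosh\beta-1)$. It has the sign of

$$(\sinh\beta+\beta)(\cosh\beta-1)-\beta^2\sinh\beta=\sum_{j\ge1}\frac{4^j-4j^2}{(2j+1)!}\,\beta^{2j+1}>0.$$

Since $\beta$ decreases with $t$, the function $Q'$ decreases strictly from $\infty$ to $e^2$. Finally, $t_{\rm Sh}/t^*=(Q(t^*)-1)/t^*$ is the average of $Q'$ over $(0,t^*)$. ∎

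The gap therefore always exceeds $10\log_{10}e^2\approx8.686$ dB. The following values are computed from (2).

| $R$ (nats) | Barankin threshold $t^*$ | Shannon limit $t_{\rm Sh}$ | Gap (dB) |
|---|---|---|---|
| 0.056 | 0.0101 | 0.119 | 10.70 |
| 0.335 | 0.11 | 0.955 | 9.38 |
| 1.386 | 2 | 15 | 8.75 |
| 2.249 | 12 | 88.9 | 8.70 |

For $S=1$, the set $\Theta_1$ of Section V-C is a Gaussian random code. It can be decoded reliably for $t>t_{\rm Sh}$, and we showed that its average Barankin bound is $(1-o(1))M\sigma^2$ for $t<t^*$. Hence the SNR factor $4$ in Theorem 2 cannot be replaced by any factor larger than $e^2$.

## VII. Conclusion

For Gaussian compressed sensing in the regime (9) with equal magnitudes, we determined the Barankin bound for estimating $\mathbf{Hx}$ asymptotically at every SNR except the critical one. The threshold is set by a Holevo capacity, and the same capacity is the fundamental limit for well-separated signal sets. In this sparse model, no choice of test points can bring the Barankin threshold within 8.68 dB of the support recovery threshold, because the gap is present in the exact bound.

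We have not treated nonzero bias functions, unequal magnitudes below the threshold, or sparsity that grows like a power of $N$. In the last case, (1) suggests that a second condition, $\xi^2>\sigma^2\log S$, enters. The best universal factor in Theorem 2, which lies between $4$ and $e^2$, also remains open.

## References

[1] S. Schmutzhard, A. Jung, and F. Hlawatsch, "Minimum variance estimation for the sparse signal in noise model," in *Proc. IEEE ISIT*, 2011, pp. 124–128.

[2] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, 1949.

[3] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[4] S. Schmutzhard, A. Jung, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "A lower bound on the estimator variance for the sparse linear model," in *Proc. Asilomar Conf.*, 2010.

[5] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "Minimum variance estimation of a sparse vector within the linear Gaussian model: An RKHS approach," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

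[6] R. J. McAulay and L. P. Seidman, "A useful form of the Barankin lower bound and its application to PPM threshold analysis," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[7] A. Jung, Z. Ben-Haim, F. Hlawatsch, and Y. C. Eldar, "Unbiased estimation of a sparse vector in white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] H. L. Van Trees and K. L. Bell, Eds., *Bayesian Bounds for Parameter Estimation and Nonlinear Filtering/Tracking*. Wiley-IEEE, 2007.

[9] P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, and W. K. Wootters, "Classical information capacity of a quantum channel," *Phys. Rev. A*, vol. 54, 1996.

[10] A. S. Holevo, M. Sohma, and O. Hirota, "Capacity of quantum Gaussian channels," *Phys. Rev. A*, vol. 59, 1999.

[11] Y. Jin, Y.-H. Kim, and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888, 2010.

[12] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

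[13] E. Parzen, "Statistical inference on time series by Hilbert space methods, I," Stanford University, Tech. Rep. 23, 1959.

[14] F. Bach, "Information theory with kernel methods," arXiv:2202.08545, 2022.

[15] R. König and G. Smith, "The entropy power inequality for quantum systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[17] J. Niles-Weed and I. Zadik, "It was 'all' for 'nothing': Sharp phase transitions for noiseless discrete channels," arXiv:2102.12422, 2021.

[18] M. Takeoka, H. Krovi, and S. Guha, "Achieving the Holevo capacity of a pure state classical-quantum channel via unambiguous state discrimination," in *Proc. IEEE ISIT*, 2013.

[19] M. Gessner and A. Smerzi, "Hierarchies of frequentist bounds for quantum metrology: From Cramér–Rao to Barankin," *Phys. Rev. Lett.*, vol. 130, 2023.

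[20] M. Reichert, J. Navarro, G. Adesso, M. Gessner, and M. Sanz, "Quantum Barankin bounds beyond local unbiasedness: Analytic results for Gaussian states via a right-division framework," arXiv:2609.10157, 2026.

[21] N. Aronszajn, "Theory of reproducing kernels," *Trans. Amer. Math. Soc.*, vol. 68, 1950.

[22] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[23] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.
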